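# Accuracy of the Graphon Mean Field Approximation on Arbitrary Graphs: Sharp Bounds, Uniform in Time under Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ finite-state particles that interact in pairs along a weighted graph $G^N$, and approximate their marginal laws by the mean field equation of a bounded graphon $G$. For dense graphs and a fixed time, Allmeier and Gast bound the $L_2$ bias by $O(1/N+\|G^N-G\|_{2\to2})$. For Lipschitz rates, we bound the $L_p$ bias by $O(1/N+\|G^N-G\|_{\infty\to p})$ on every weighted graph, dense or sparse. The graph term is attained whenever the normalized degrees are bounded and $G$ is piecewise Lipschitz.

The bound is uniform in time, and holds in steady state, if the graphon equation has a globally attracting, linearly stable equilibrium. This condition is necessary when time-dependent perturbations of the rates are allowed. Inside the basin of a linearly stable equilibrium, the bound lasts for exponentially long times. On the same time ranges, a linear correction makes the $L_1$ error quadratic in the graph distance. For stable homogeneous models, the steady-state bias is $O(1/d)$ on every $d$-regular graph whose nontrivial normalized eigenvalues lie below a fixed threshold in absolute value.

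**Key words:** graphon, mean field approximation, bias, steady state, sparse graph, expander

## 1 Introduction

A mean field approximation replaces a Markov chain with exponentially many states by a differential equation. For particles on a network, a natural choice is the equation driven by a graphon $G$ that resembles the interaction graph $G^N$. To use it on a given network, one needs to know its error.

Allmeier and Gast (2024) address this question for dense graphs with piecewise Lipschitz data. If $X_t$ collects the state indicators of the particles and $x_t$ solves the graphon equation, their main theorem reads
$$\|\mathbb E X_t-x_t\|_2\le \frac{C_A}{N}+C_B\|G^N-G\|_{2\to2}.\tag{1}$$
The constants depend on $t$, so (1) says nothing about the steady state of a queueing network or the endemic phase of an epidemic. It excludes sparse graphs, and it leaves open whether the operator norm is the right measure of the graph error. This paper addresses all three points.

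### 1.1 Contributions

Our upper bounds hold on three time ranges:

- on bounded intervals, with no stability assumption;
- for all times, if an equilibrium is linearly stable and globally attracting;
- up to time $e^{cN}$, for initial states in a weakly closed subset of the basin of a linearly stable equilibrium.

For a bounded graphon and Lipschitz rates, Theorem 1 gives
$$\|\mathbb E X_t-x_t\|_p\le C\Big(\frac1N+\|G^N-G\|_{\infty\to p}\Big),\qquad 1\le p\le\infty,$$
with no condition on the density or the degrees of $G^N$. For $p=2$ this norm is at most the one in (1). Proposition 1 shows that it is optimal for each graph with bounded normalized degrees and each piecewise Lipschitz graphon. Proposition 2 shows that the stability condition is necessary for a time-uniform bound, if the finite system may have time-dependent rates.

Two further theorems go below this worst case. Theorem 2 identifies the first-order effect of the graph, with a quadratic remainder in $L_1$. Theorem 3 treats graphs with bounded normalized degrees that lie within a fixed small operator distance of $G$. It replaces the graph distance by a residual along the single trajectory $x_t$, plus an inverse-degree term.

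For stable models this gives two steady-state bounds of order $1/d$. One concerns population averages on random graphs with Lipschitz data and any degree scale $1\le d\le N$. The other concerns the marginals on $d$-regular expanders with homogeneous rates, and does not need $\|G^N-G\|_{2\to2}$ to vanish.

### 1.2 Organization

Sections 2 and 3 describe the particle system and the graphon model. Section 4 states the results, and Section 5 checks stability in examples. The proofs are in Section 6, apart from two auxiliary lemmas in the appendix.

### 1.3 Related Work

**Markov processes on graphs.** Keliger (2021) and Bet et al. (2024) bound finite-time errors by cut-type distances. Keliger and Ráth (2024), extending Allmeier and Gast (2022), show that the $N$-dimensional mean field equation of the graph itself has bias $O(1/d)$. Their constants grow exponentially with time and with the maximal normalized degree or the spectral norm. For bounded normalized degrees and bounded times, estimates like our Theorems 2 and 3 can be derived from their work by comparing differential equations.

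Dionigi and Keliger (2025) study block averages on stochastic block models with $d\ge N^\alpha$, again for bounded times. They obtain errors $d^{-1/2}$ in general and $d^{-1}+N^{-1/2}$ for nearly homogeneous initial data. Our lower bound adapts their catalyst process.

**Long-time behavior on graphs.** Time-uniform estimates for diffusions are known under dissipativity or weak interaction (Bayraktar and Wu 2022, Le Bris and Poquet 2022, Lacker et al. 2024). Coppini (2022) uses stable stationary states to follow Kuramoto oscillators for long times on graphs close to the complete graph. Model-specific steady-state comparisons include Rutten and Mukherjee (2023) for load balancing and Bresler and Nagaraj (2019) for Ising models on expanders. The error in the latter is linear in the second eigenvalue.

**Generator method.** Theorem 1 uses the generator comparison of Ying (2016), Gast (2017) and Allmeier and Gast (2024). The first two papers combine it with exponential stability for exchangeable systems; see also Delarue and Tse (2021). Ying (2026a,b) obtains steady-state bounds and a $1/N$ correction for heterogeneous agents coupled through a common finite-dimensional field. There, stability and sensitivity bounds are assumed for the $N$-agent equation, uniformly in $N$. Here stability is assumed only for the graphon equation, and the graph is arbitrary.

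## 2 Heterogeneous Network Particle System

### 2.1 The Interaction Model

Let $\mathcal S$ be a finite set. A *rate matrix* is a matrix on $\mathcal S$ with nonnegative off-diagonal entries and zero row sums. A system of size $N$ is given by rate matrices $Q^N_k$ and $K^N_{kl}(\sigma)$, for $k,l\in[N]$ and $\sigma\in\mathcal S$. When the states are $S_1,\dots,S_N$, particle $k$ jumps from $a=S_k$ to $b\ne a$ at rate
$$Q^N_k(a,b)+\frac1N\sum_l K^N_{kl}(S_l)(a,b).$$

The model of Allmeier and Gast has $Q^N=r^{N,\rm uni}$ and $K^N_{kl}=G^N_{kl}r^{N,\rm pair}_{kl}$ with $G^N_{kl}\in[0,1]$. We allow all weights $G^N_{kl}\ge0$. A graph with adjacency matrix $\mathsf A$ and typical degree $d$ corresponds to $G^N=(N/d)\mathsf A$. The *normalized degree* of $k$ is $N^{-1}\sum_lG^N_{kl}$.

### 2.2 State Representation and Drift

Arrays indexed by particles are identified with step functions on the cells $I_k=((k-1)/N,k/N]$. Let $\mathcal P$ be the set of measurable maps from $(0,1]$ to probability row vectors on $\mathcal S$. The configuration $X_t\in\mathcal P$ equals the unit vector $e_{S_k(t)}$ on $I_k$. The initial configuration $X_0$ is deterministic.

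A matrix kernel $K$ acts on a vector-valued function $y$ by $(Ky)_u=\int_0^1\sum_\sigma y^\sigma_vK_{uv}(\sigma)\,dv$. Products of vectors and matrices are pointwise in $u$. With
$$H^N(x)=Q^N+K^Nx,$$
the drift in configuration $X$ is $XH^N(X)$.

### 2.3 Notation

For vectors, $|\cdot|$ is the $\ell_1$ norm. For matrices it is the largest absolute row sum, and $|K_{uv}|=\max_\sigma|K_{uv}(\sigma)|$. The norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. We write $L_1^0$ for the integrable functions with values in the zero-sum vectors, and
$$[y]_u=|y_u|+\|y\|_1.$$
For a random function $V$, $\|V\|_{p,2}$ is the $L_p$ norm of $u\mapsto(\mathbb E|V_u|^2)^{1/2}$.

The set $\mathcal P$ is weakly compact in $L_2$. Its weak topology is given by the metric $\rho(x,x')=\sum_{j\ge1}2^{-j}|\langle\phi_j,x-x'\rangle|$, where $\phi_j$ enumerates the functions $e_a1_I$ with $I$ a dyadic interval.

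## 3 Limiting Graph and Graphon

### 3.1 Graphon Models and Distances

A *graphon model* is a measurable family of rate matrices $Q_u$ and $K_{uv}(\sigma)$. The main case is $Q=r^{\rm uni}$ and $K=Gr^{\rm pair}$. Put
$$H(x)=Q+Kx,\qquad \Delta=K^N-K,\qquad D(x)=H^N(x)-H(x).$$

For a scalar kernel $B$, let $\|B\|_{q\to p}$ be its operator norm from $L_q$ to $L_p$, and let $B^T_{uv}=B_{vu}$. The *entries* of a matrix kernel are the scalar kernels obtained by fixing $\sigma,a,b$, and its norm is the sum of their norms. Define
$$\varepsilon_p=\|Q^N-Q\|_p+\|\Delta\|_{\infty\to p},\qquad \bar\varepsilon=\varepsilon_2+\|\Delta^T\|_{\infty\to2},\qquad \varepsilon_{\rm op}=\|Q^N-Q\|_2+\|\Delta\|_{2\to2}.$$
Then $\|D(x)\|_p\le\varepsilon_p$ on $\mathcal P$, and $\varepsilon_1\le\varepsilon_2\le\bar\varepsilon\le2\varepsilon_{\rm op}$.

The $\infty\to1$ norm is equivalent to the cut norm. The $\infty\to2$ norm can be much smaller than the $2\to2$ norm: for $B_{uv}=1_{I_1}(v)$ they equal $1/N$ and $1/\sqrt N$.

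**Lemma 1.** *Let $G$ be bounded. Let the rate functions be Lipschitz on the blocks of a finite interval partition, and let the finite rates be their values at the points $k/N$. Then*
$$\varepsilon_p\le C\big(\|G^N-G\|_{\infty\to p}+N^{-1/p}\big).$$
*If all breakpoints are multiples of $1/N$, in particular for Lipschitz rates, $N^{-1/p}$ can be replaced by $1/N$. The same bounds hold for the transposed kernels.*

The condition on breakpoints is needed for a $1/N$ rate in $L_2$, also in (1). Take $G^N=G=1$, no pair rates, and a single transition with rate $1_{u>1/2}$, available to all particles at time $0$. For odd $N$, the profile $x_1$ has a jump in the middle of a cell. Its $L_2$ distance from $\mathbb EX_1$ is then at least $c/\sqrt N$.

### 3.2 Sampling a Finite Graph

Let $G$ be symmetric with values in $[0,1]$, and let $1\le d\le N$. The *random graph of degree scale $d$* contains each edge $\{k,l\}$, $k\ne l$, independently with probability $(d/N)G_{k/N,l/N}$. We set $G^N=(N/d)\mathsf A$. The stochastic sampling of Allmeier and Gast is the case $d=N$.

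## 4 Main Results

### 4.1 Assumptions

- **(A1)** There is $\Lambda$ such that $|Q_u|\le\Lambda$ and $|K_{uv}|\le\Lambda$ for all $u,v$.
- **(A2)** Self-interactions satisfy $|K^N_{kk}|\le\Lambda$.

We assume (A1) throughout. Assumption (A2) is used only in Theorems 2 and 3 and their consequences. It holds for every graph without loops.

### 4.2 The Graphon Mean Field Approximation

The graphon equation is $\dot x=F(x):=xH(x)$.

**Lemma 2.** *This equation defines a semiflow $\Phi_t$ on $\mathcal P$, and each $\Phi_t$ is weakly continuous.*

The approximation is $x_t=\Phi_tX_0$. The linearized drift is $\mathcal L(x)y=yH(x)+x\,Ky$. An equilibrium $x^*\in\mathcal P$ is *linearly stable* if, for some $C,c>0$,
$$\|e^{t\mathcal L(x^*)}y\|_1\le Ce^{-ct}\|y\|_1\qquad(y\in L^0_1,\ t\ge0).$$
Its *basin* is the set of $x\in\mathcal P$ with $\|\Phi_tx-x^*\|_1\to0$. The model is *stable* if it has a linearly stable equilibrium with basin $\mathcal P$.

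We work in any one of the following regimes, each of which specifies the *admissible* pairs $(X_0,t)$.

- **(R1)** $T$ is fixed, $X_0$ is arbitrary, and $t\le T$.
- **(R2)** The model is stable, and $X_0$ and $t\ge0$ are arbitrary.
- **(R3)** $\mathcal D$ is a weakly closed subset of the basin of a linearly stable equilibrium $x^*$, $X_0\in\mathcal D$, and $t\le e^{c_0N}$ for a sufficiently small $c_0>0$.

Constants, including $c_0$, depend only on the graphon model, on $\Lambda$, and on $T$ or $\mathcal D$, unless stated otherwise. They do not depend on $N$, the finite system, $X_0$, $t$ or $p$.

### 4.3 Accuracy of the Approximation

**Theorem 1 (Bias on arbitrary graphs).** *In each regime, for every finite system, every admissible $(X_0,t)$ and every $p\in[1,\infty]$,*
$$\|\mathbb EX_t-x_t\|_p\le C\Big(\frac1N+\varepsilon_p\Big).\tag{2}$$

By Lemma 1, the case $p=2$ of (R1) already contains (1), under the condition on breakpoints discussed above.

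Next, let $y_t$ be the linear response to the graph:
$$\dot y_t=\mathcal L(x_t)y_t+x_tD(x_t),\qquad y_0=0.\tag{3}$$

**Theorem 2 (Quadratic remainder).** *In each regime, for every finite system satisfying (A2) and every admissible $(X_0,t)$,*
$$\|\mathbb EX_t-x_t-y_t\|_1\le C\Big(\frac1N+\bar\varepsilon^{\,2}\Big).$$

For the third bound, put $\theta_k=N^{-2}\sum_l|K^N_{kl}|^2$ and $\theta=1/N+\max_k\theta_k$. With bounded pair rates, $\theta=O(1/N)$ for bounded weights and $\theta=O(1/d)$ for $d$-regular graphs.

**Theorem 3 (Residual bound).** *In each regime and for every $\Gamma$, there are $\varepsilon_*,\gamma,C>0$, which may depend on $\Gamma$, with the following property. Suppose that (A2) holds, that $|Q^N_k|+N^{-1}\sum_l|K^N_{kl}|\le\Gamma$ for all $k$, and that $\varepsilon_{\rm op}\le\varepsilon_*$. Then, for every admissible $(X_0,t)$,*
$$\|\mathbb EX_t-x_t\|_2\le C\Big(\theta+\sup_{s\le t}e^{-\gamma(t-s)}\|D(x_s)\|_2\Big).$$

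### 4.4 Optimality

**Proposition 1 (The graph term).** *There are homogeneous rates on four states with the following property. Let $G$ be piecewise Lipschitz with values in $[0,1]$, and let $G^N$ have normalized degrees at most $\Gamma$, where $\Gamma\ge1$. Then*
$$\max_{X_0}\|\mathbb EX_1-x_1\|_p\ge\tfrac12e^{-\Gamma}\|G^N-G\|_{\infty\to p}-\frac{C_G}{N}.$$

The proof of Theorem 1 is unchanged if $Q^N$ is piecewise constant in time and $\varepsilon_p$ is replaced by its supremum over time. For this class of systems, stability is exactly the right hypothesis.

**Proposition 2 (The stability condition).** *Suppose that (2) holds for $p=1$, with one constant $C$, for all such systems and all $N$, $X_0$ and $t\ge0$. Then the model is stable.*

### 4.5 Case Specific Bounds

**Corollary 1 (Steady state).** *Let the model be stable, and let $\pi$ be any stationary law of the finite system. Put $y^*=\int_0^\infty e^{s\mathcal L(x^*)}(x^*D(x^*))\,ds$. Under the hypotheses of Theorems 1, 2 and 3, respectively,*
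$$\begin{aligned}\|\mathbb E_\pi X-x^*\|_p&\le C(1/N+\varepsilon_p),\\ \|\mathbb E_\pi X-x^*-y^*\|_1&\le C(1/N+\bar\varepsilon^{\,2}),\\ \|\mathbb E_\pi X-x^*\|_2&\le C(\theta+\|D(x^*)\|_2).\end{aligned}$$

**Corollary 2 (Random graphs).** *Let $G$ and the rates be Lipschitz, and sample $G^N$ as in Section 3.2. Write $m_t=\mathbb E[X_t\mid G^N]-x_t$. In each regime:*

1. *$\mathbb E\sup\|m_t\|_2^2\le C/d$, where the supremum runs over all admissible $(X_0,t)$. If $d=N$, then $\sup\|m_t\|_2\le C/\sqrt N$ with probability at least $1-2e^{-N}$.*
2. *If an admissible $(X_0,t)$ and a test function $\phi$ are fixed before the graph is sampled, then $\mathbb E|\langle\phi,m_t\rangle|\le C\|\phi\|_\infty/d$.*

*In (R2), both statements also hold for $\mathbb E_\pi X-x^*$.*

For dense sampling, Allmeier and Gast obtain $O(\sqrt{\log N/N})$ at a fixed time. The first statement removes the logarithm, and the second gives $O(1/N)$ for population averages.

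**Corollary 3 (Expanders).** *Let the rates be homogeneous and $G\equiv1$. Assume (R2), or (R3) with $x^*$ constant in $u$. There is $\lambda_0>0$ with the following property. Let $\mathsf A$ be the adjacency matrix of a simple $d$-regular graph, and suppose the nontrivial eigenvalues of $\mathsf A/d$ have absolute value at most $\lambda\le\lambda_0$. Then, for $G^N=(N/d)\mathsf A$ and admissible $(X_0,t)$,*
$$\|\mathbb EX_t-x_t\|_2\le C\big(1/d+\lambda e^{-\gamma t}\big).$$
*In (R2), $\|\mathbb E_\pi X-x^*\|_2\le C/d$.*

## 5 Examples

Let $U^x(t,s)$ be the propagator on $L^0_1$ of the equation $\dot y=\mathcal L(\Phi_tx)y$. A model is stable if
$$\|U^x(t,0)y\|_1\le Ce^{-ct}\|y\|_1\qquad\text{for all }x\in\mathcal P,\ y\in L_1^0,\ t\ge0.\tag{4}$$
Indeed, $U^x(t,0)$ is the derivative of $\Phi_t$ at $x$. Integration along segments gives $\|\Phi_tx-\Phi_tx'\|_1\le 2Ce^{-ct}$. Moreover, $\partial_t\Phi_tx=U^x(t,0)F(x)$ is integrable in $t$. So all trajectories converge to one equilibrium, and (4) at that point is linear stability.

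### 5.1 Load Balancing

Consider the two-choice model of Allmeier and Gast with buffer size $n$, arrival parameter $\alpha>0$ and service rate $\mu>0$. Let $G$ be any symmetric kernel with $0\le G\le\bar g$; their degree-normalized kernel is of this form. We show that the model is stable for all parameters.

The tails $q_i=\sum_{j\ge i}x^j$ satisfy $q_0=1$, $q_{n+1}=0$ and
$$\dot q_i=\tfrac\alpha2(q_{i-1}-q_i)\,G(q_{i-1}+q_i)-\mu(q_i-q_{i+1}),\qquad1\le i\le n.$$
The linearization, with $w_0=w_{n+1}=0$, is
$$\dot w_i=\tfrac\alpha2\big[(w_{i-1}-w_i)G(q_{i-1}+q_i)+(q_{i-1}-q_i)G(w_{i-1}+w_i)\big]-\mu(w_i-w_{i+1}).$$
It preserves nonnegativity because $q_{i-1}\ge q_i$. For $w\ge0$, put $\omega_i=\int w_i$ and $j_i=\alpha\langle w_i,Gq_i\rangle\in[0,\alpha\bar g\omega_i]$. Symmetry of $G$ gives
$$\dot\omega_i=j_{i-1}-j_i-\mu(\omega_i-\omega_{i+1}).$$
With $\vartheta=\mu/(2\alpha\bar g)$ and $V=\sum_{i=1}^n(1+\vartheta+\dots+\vartheta^{i-1})\omega_i$, we obtain
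$$\dot V\le\sum_i(\vartheta^ij_i-\mu\vartheta^{i-1}\omega_i)\le-\tfrac\mu2\sum_i\vartheta^{i-1}\omega_i\le-cV.$$
Splitting the initial value into positive and negative parts proves (4).

### 5.2 SIS Epidemics

Let $\dot z=(1-z)Gz-z$, where $G$ is symmetric, bounded, bounded away from zero, and has spectral radius greater than one. Then there is a unique nonzero equilibrium $z^*$, and it attracts every nonzero initial profile (Delmas et al. 2022).

Put $\psi=Gz^*$. This function is bounded away from zero and satisfies $(1-z^*)\psi=z^*$. The linearization $\dot w=(1-z^*)Gw-(1+\psi)w$ preserves nonnegativity, and $\frac d{dt}\int\psi w=-\int\psi^2w$. Hence $z^*$ is linearly stable. Regime (R3) applies with $\mathcal D=\{\int z\ge\delta\}$ for any $\delta>0$.

### 5.3 Homogeneous Rates

If $Q$ and $K$ are constant, the average $\bar x=\int x_u\,du$ solves the classical mean field equation. Each difference $x_u-\bar x$ solves $\dot w=wH(\bar x)$, and the linearization splits in the same way. The graphon model is therefore stable if the classical equation has a globally attracting, linearly stable equilibrium $z^*$ and $H(z^*)$ has a single closed class.

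## 6 Proofs

Let $P^x_u(s,t)$ be the transition matrices of the chain with rate matrix $H(\Phi_tx)_u$ at time $t$. Pointwise statements hold for almost every $u$. The constants $C,c>0$ may change from line to line.

### 6.1 Proof of Lemma 2 and Estimates on the Flow

*Proof of Lemma 2.* Given a continuous $\mathcal P$-valued path $z$, solve the linear equations $\dot x_u=x_uH(z_t)_u$. The map $z\mapsto x$ preserves $\mathcal P$-valued paths. It is a contraction for $\sup_t\|\cdot\|_1$ on intervals shorter than $1/\Lambda$. This gives existence and uniqueness.

For $x,x'\in\mathcal P$, variation of constants shows that $d_t=\Phi_tx'-\Phi_tx$ satisfies
$$d_t=d_0P^x(0,t)+\int_0^t(\Phi_sx')(Kd_s)P^x(s,t)\,ds.\tag{5}$$
Call the integral $a_t$. Then
$$\|a_t\|_1\le\int_0^t\big(\|K(d_0P^x(0,s))\|_1+\Lambda\|a_s\|_1\big)\,ds.$$
If $x'\to x$ weakly, then $K(d_0P^x(0,s))$ tends to zero pointwise and boundedly. Grönwall's inequality gives
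$$\|\Phi_tx'-\Phi_tx-(x'-x)P^x(0,t)\|_1\to0,\tag{6}$$
which implies weak continuity. ∎

The long-time analysis rests on the following property of a profile $x$. For $s\le t$, zero-sum vectors $\xi$ and $y\in L_1^0$,
$$|\xi P^x_u(s,t)|\le C_1e^{-c_1(t-s)}|\xi|,\qquad\|U^x(t,s)y\|_1\le C_1e^{-c_1(t-s)}\|y\|_1.\tag{7}$$
For $t\le T$, it holds at every $x$ with $c_1=1$ and $C_1=e^{(3\Lambda+1)T}$. In (R1), the next lemma is used with this restriction on time.

**Lemma 3.** *Suppose (7) holds at $x$. There are $C,c,\eta>0$, depending only on $C_1,c_1,\Lambda$, such that for $y\in L^0_1$ and for $x+h\in\mathcal P$ with $\|h\|_1\le\eta$,*
$$|(U^x(t,s)y)_u|\le Ce^{-c(t-s)}[y]_u,\tag{8}$$
$$|(\Phi_t(x+h)-\Phi_tx)_u|\le Ce^{-ct}[h]_u,\tag{9}$$
$$|(\Phi_t(x+h)-\Phi_tx-U^x(t,0)h)_u|\le Ce^{-ct}\|h\|_1[h]_u.\tag{10}$$

*Proof.* Variation of constants gives
$$U^x(t,s)y=yP^x(s,t)+\int_s^t(\Phi_rx)\big(KU^x(r,s)y\big)P^x(r,t)\,dr.$$
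The vectors multiplying $P^x$ have zero sum, and $\|Kf\|_\infty\le\Lambda\|f\|_1$. Thus (7) gives (8).

The difference $d_t=\Phi_t(x+h)-\Phi_tx$ solves $\dot d=\mathcal L(\Phi_tx)d+d\,Kd$, so
$$d_t-U^x(t,0)h=\int_0^tU^x(t,s)(d_s\,Kd_s)\,ds.\tag{11}$$
As long as $\|d_s\|_1\le c_1/(2C_1\Lambda)$, Grönwall's inequality gives $\|d_t\|_1\le C_1e^{-c_1t/2}\|h\|_1$. For small $\eta$, this bound persists for all $t$ by continuity. Inserting it into (5) proves (9). Finally,
$$[d_s\,Kd_s]_u\le\Lambda\|d_s\|_1[d_s]_u\le Ce^{-cs}\|h\|_1[h]_u,$$
and (10) follows from (8) and (11). ∎

Configurations take only the values $e_a$, so in general they approach $x^*$ only weakly. We therefore need stability estimates that are uniform on weakly compact sets.

**Lemma 4.** *Let $\mathcal D$ be a weakly closed subset of the basin of a linearly stable equilibrium $x^*$. Then (7) and*
$$\|\Phi_tx-x^*\|_\infty\le Ce^{-ct}\tag{12}$$
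*hold uniformly for $x\in\mathcal D$. Moreover, for some $r>0$, the weakly closed set*
$$\mathcal D'=\Big\{x\in\mathcal P:\ \rho\Big(x,\bigcup_{t\ge0}\Phi_t\mathcal D\Big)\le2r\Big\}$$
*lies in the basin.*

*Proof.* We first prove (7) at $x^*$. Its second half is the hypothesis. For $y=\xi1_I$, the first formula in the proof of Lemma 3 gives
$$|(e^{t\mathcal L(x^*)}y)_u-\xi e^{tH(x^*)_u}|\le C|\xi||I|\qquad(u\in I).$$
Hence
$$\frac1{|I|}\int_I|\xi e^{tH(x^*)_u}|\,du\le Ce^{-ct}|\xi|+C|\xi||I|.$$
Lebesgue differentiation proves the first half for rational $t$ and $\xi$, and continuity gives the rest. By (9) at $x^*$, the bound (12) holds on the $L_1$ ball of radius $\eta$ around $x^*$.

Both $\|H(x)-H(x^*)\|_\infty$ and the $L_1$ operator norm of $\mathcal L(x)-\mathcal L(x^*)$ are at most $2\Lambda\|x-x^*\|_1$. By Grönwall's inequality, (7) passes from $x^*$ to $x$, with $C_1$ multiplied by
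$$\exp\Big(C\int_0^\infty\|\Phi_tx-x^*\|_1\,dt\Big).$$
This factor is finite at every point of the basin, since the trajectory enters the ball.

Fix $x$ in the basin. Choose $T$ such that $\|\Phi_Tx-x^*\|_1\le\eta/3$ and $|\xi P^x_u(0,T)|\le\eta|\xi|/6$ for zero-sum $\xi$. By (6), $\Phi_T$ maps a weak neighborhood of $x$ into the ball. So the basin is weakly open. A finite cover of $\mathcal D$ gives (12) uniformly, and hence (7) uniformly.

By weak continuity, the bound $\|F\|_1\le2\Lambda$ and (12), the set $\{x^*\}\cup\bigcup_t\Phi_t\mathcal D$ is weakly compact. It lies in the weakly open basin, which gives $r$. ∎

### 6.2 Proof of Theorem 1

Put $\mathcal D'=\mathcal P$ in (R1) and (R2), and take $\mathcal D'$ from Lemma 4 in (R3). In each case, Lemma 3 holds uniformly on $\mathcal D'$. Let $\tau$ be the exit time of $X$ from $\mathcal D'$. Write $Y_t=X_t-x_t$ and $m_t=\mathbb EY_t$.

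The left side of (2) is at most $2$. We may therefore assume $N\ge N_0\ge2/\eta$ and $\varepsilon_1\le\varepsilon_0\le1$, for constants $N_0,\varepsilon_0$ chosen below.

**Step 1: Generator comparison.** In configuration $X$, a jump of particle $k$ to a new state $b$ adds $h_{kb}=(e_b-e_{S_k})1_{I_k}$, and $\|h_{kb}\|_1=2/N$. Its rate $q_{kb}$ satisfies
$$\sum_{k,b}q_{kb}h_{kb}=F(X)+XD(X),\qquad\sum_bq_{kb}\le|H^N(X)_k|.$$
In particular, the total jump rate is at most $(2\Lambda+1)N$, and
$$\sum_{k,b}q_{kb}[h_{kb}]_u\le2[H^N(X)]_u\le8\Lambda+2[D(X)]_u.$$

Fix $t$ and $\phi$ with $\|\phi\|_\infty\le1$. Let $\tilde Y=\Phi_{t-t\wedge\tau}X_{t\wedge\tau}-x_t$, which equals $Y_t$ on $\{\tau\ge t\}$. Apply Dynkin's formula to $s\mapsto\langle\phi,\Phi_{t-s}X_s\rangle$, using $\partial_t\Phi_tX=U^X(t,0)F(X)$. We obtain
$$\langle\phi,\tilde Y\rangle=\int_0^{t\wedge\tau}\langle\phi,\beta_s\rangle\,ds+M,\tag{13}$$
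where $M$ is the terminal value of a centered martingale. With $X=X_s$ and $U=U^X(t-s,0)$,
$$\beta_s=U(XD(X))+\sum_{k,b}q_{kb}\big(\Phi_{t-s}(X+h_{kb})-\Phi_{t-s}X-Uh_{kb}\big).$$
For $s<\tau$, (8) and (10) give
$$|\beta_{s,u}|\le Ce^{-c(t-s)}\big(1/N+[D(X_s)]_u\big).\tag{14}$$

By (9), a jump of the martingale at time $s$ is at most $Ce^{-c(t-s)}/N$. Its predictable quadratic variation is therefore at most $C/N$, and $\mathbb EM^2\le C/N$.

A martingale with jumps bounded by $b$ and predictable quadratic variation bounded by $v$ satisfies $\mathbb P(|M|\ge a)\le2\exp(-a^2/(2v+2ab))$ (van de Geer 1995). Hence
$$\mathbb P(|M|\ge a)\le2e^{-cNa^2},\qquad0<a\le1.\tag{15}$$

**Step 2: Exit time.** Only (R3) needs this step, since otherwise $\tau=\infty$. We may assume $r\le1$. Choose $N_0,\varepsilon_0$ so that the integral in (13) is at most $r/4$ in absolute value, and choose $j_0$ with $2^{-j_0}\le r/2$. Applying (15) to $\phi_1,\dots,\phi_{j_0}$ gives, for every $t\ge0$,
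$$\mathbb P\big(\tau>t,\ \rho(X_t,x_t)>r\big)\le Ce^{-cN}.$$

Put $\ell=r/(8\Lambda+4)$. The number of jumps in an interval of length $\ell$ is dominated by a Poisson variable with mean $rN/4$. It exceeds $rN/2$ with probability at most $e^{-cN}$. Each jump moves $X$ by at most $2/N$ in the metric $\rho$.

Thus, outside an event of probability $Ce^{-cN}$, the inequality $\tau>i\ell$ implies that $X$ stays within $2r$ of $x_{i\ell}$ until time $(i+1)\ell$. Summing over $i$ gives $\mathbb P(\tau\le t)\le C(1+t)e^{-cN}$. For small $c_0$, this is at most $C/N$ whenever $t\le e^{c_0N}$.

**Step 3: Conclusion.** By (13), $\mathbb E\tilde Y=\mathbb E\int_0^{t\wedge\tau}\beta_s\,ds$. Also $|Y_t-\tilde Y|\le2\cdot1_{\tau<t}$ pointwise. Taking $L_p$ norms in (14) proves (2). ∎

Taking second moments in (13) gives a further bound. For admissible $(X_0,t)$, $N\ge N_0$ and $\varepsilon_1\le\varepsilon_0$,
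$$\kappa(t):=\sup_{\|\phi\|_\infty\le1}\big(\mathbb E\langle\phi,Y_t\rangle^2\big)^{1/2}\le\frac C{\sqrt N}+C\int_0^te^{-c(t-s)}\|D(X_s)\|_{2,2}\,ds.\tag{16}$$

### 6.3 Proofs of Theorems 2 and 3

We write $U,P$ for $U^{X_0},P^{X_0}$. Taking expectations in the identity $XH^N(X)=(x+Y)(H(x)+D(x)+K^NY)$ gives
$$\dot m=\mathcal L(x)m+(x+m)D(x)+x\,\Delta m+\mathbb E[Y\,K^NY],\qquad m_0=0.\tag{17}$$
The last term is the difficult one, because $Y$ is not small in norm. We split $Y$ into a small part and a part that is uncorrelated across cells.

**Lemma 5.** *Assume (A2) and fix $\Gamma$. Let $J$ be the union of the cells $I_k$ with $\sup_{x\in\mathcal P}|H^N(x)_k|>\Gamma$. Then $Y_t=A_t+Z_t$, with the following properties and with constants that may depend on $\Gamma$.*

*First, $\mathbb E|Z_u|^2\le C$, and $\mathbb E[Z^a_uZ^b_v]=0$ when $u$ and $v$ lie in different cells. Second, for $1\le p<\infty$,*
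$$\|A_t\|_{p,2}\le2|J|^{1/p}+C\int_0^te^{-c(t-s)}\big(\kappa(s)+\|D(X_s)\|_{p,2}\big)\,ds.\tag{18}$$
*Third, for every entry $B$ of $K^N$ and every deterministic scalar $\psi\in L_2$,*
$$|\mathbb E\langle\psi Y^a,BY^\sigma\rangle|\le|\mathbb E\langle\psi A^a,BY^\sigma\rangle|+C\|A\|_{2,2}\Big(\sum_k\theta_k\int_{I_k}\psi^2\Big)^{1/2}+\frac{C\|\psi\|_1}N.\tag{19}$$

*Proof.* On $J$, set $A=Y$ and $Z=0$. For $u$ in any other cell $I_k$,
$$dY_u=Y_uH(x)_u\,dt+X_uW_u\,dt+dM_k,\qquad W=KY+D(X),$$
where $M_k$ is the compensated jump martingale of particle $k$. Set
$$A_{t,u}=\int_0^tX_{s,u}W_{s,u}P_u(s,t)\,ds,\qquad Z_{t,u}=\int_0^tdM_k(s)\,P_u(s,t).$$
Since $\mathbb E|(KY_s)_u|^2\le C\kappa(s)^2$, (7) gives (18).

The jumps of $M_k$ have zero sum and occur at rate at most $\Gamma$. Thus (7) gives $\mathbb E|Z_u|^2\le C$. Distinct particles never jump together, and the integrands $P_u$ are deterministic. This gives orthogonality across cells.

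For (19), write
$$\langle\psi Y^a,BY^\sigma\rangle=\langle\psi A^a,BY^\sigma\rangle+\langle B^T(\psi Z^a),A^\sigma\rangle+\langle\psi Z^a,BZ^\sigma\rangle.$$
The variables $\zeta_k=\int_{I_k}\psi Z^a$ are orthogonal, and $\mathbb E\zeta_k^2\le C(\int_{I_k}|\psi|)^2\le CN^{-1}\int_{I_k}\psi^2$. Hence
$$\mathbb E\|B^T(\psi Z^a)\|_2^2=\frac1N\sum_{k,l}B_{kl}^2\,\mathbb E\zeta_k^2\le C\sum_k\theta_k\int_{I_k}\psi^2.$$
Cauchy–Schwarz now bounds the second term. The third has expectation $\sum_kB_{kk}\,\mathbb E[\zeta_k\int_{I_k}Z^\sigma]$. By (A2), its absolute value is at most $C\|\psi\|_1/N$. ∎

Each coordinate of $Y\,K^NY$ is a finite sum of terms $Y^a\,BY^\sigma$. So (19) bounds the last term of (17) by duality.

*Proof of Theorem 2.* By (3) and (7), $\|y_t\|_1\le C\varepsilon_1$. The claim is therefore trivial unless $N\ge N_0$ and $\bar\varepsilon\le\varepsilon_0$, which we assume. Put $\delta=N^{-1/2}+\bar\varepsilon$. Theorem 1 and (16) give $\|m_s\|_2+\kappa(s)\le C\delta$ for $s\le t$.

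We first show that few particles have large rates. View $e_\sigma$ as a constant profile. Since jump rates are nonnegative,
$$\sup_{x\in\mathcal P}|H^N(x)_u|\le\sum_\sigma|H^N(e_\sigma)_u|\le2\Lambda|\mathcal S|+\sum_\sigma|D(e_\sigma)_u|.$$
With $\Gamma=2\Lambda|\mathcal S|+1$, Chebyshev's inequality gives $|J|\le C\varepsilon_2^2$. Thus $\|A_s\|_{2,2}\le C\delta$ by (18).

Let $B$ be an entry of $K^N$, and let $B_0$ be the corresponding entry of $K$. Since $|Y^\sigma|\le1$,
$$\|BY^\sigma\|_{2,2}\le\|B_0Y^\sigma\|_{2,2}+\varepsilon_2\le C\delta.$$
If $\xi$ is a step function whose values are independent uniform signs, then
$$N^{-3}\sum_{k,l}B_{kl}^2=\mathbb E\|B\xi\|_2^2\le2\,\mathbb E\|B_0\xi\|_2^2+2\varepsilon_2^2\le\frac{2\Lambda^2}N+2\varepsilon_2^2.$$
Hence $N^{-1}\sum_k\theta_k\le C\delta^2$. Using (19) with $|\psi|\le1$, we get $\|\mathbb E[Y\,K^NY]\|_1\le C\delta^2$.

Cauchy–Schwarz and duality also give
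$$\|mD(x)\|_1\le\|m\|_2\,\varepsilon_2\le C\delta^2,\qquad\|x\,\Delta m\|_1\le\|\Delta^T\|_{\infty\to2}\|m\|_2\le C\delta^2.$$
Subtract (3) from (17). Then $m-y$ solves the linearized equation with zero initial value and a source in $L_1^0$ of norm at most $C\delta^2$. The result follows from (7). ∎

*Proof of Theorem 3.* Since $\theta\ge1/N$, we may assume $N\ge N_0$. Take $\varepsilon_*\le\varepsilon_0$. The set $J$ is now empty.

Each entry of $\Delta$ has norm at most $\varepsilon_{\rm op}$ on $L_2$ and at most $\Gamma+\Lambda$ on $L_\infty$. By Riesz–Thorin interpolation, its norm on $L_4$ is at most $C\sqrt{\varepsilon_{\rm op}}$. The same bound holds for $\|\cdot\|_{4,2}$ by the Marcinkiewicz–Zygmund argument: embed $L_2(\mathbb P)$ isometrically into a Gaussian space, where fourth moments are three times the squared variances. In particular, the entries of $K^N$ have norm at most $C$ for $\|\cdot\|_{4,2}$.

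For an entry $B$ of $K^N$ or of $K$, orthogonality gives
$$\mathbb E(BZ^\sigma)_u^2\le C\sum_l\Big(\int_{I_l}|B_{uv}|\,dv\Big)^2\le C\theta.$$
Put $\alpha(s)=\|A_s\|_{4,2}$. Since $D(X)=D(x)+\Delta A+\Delta Z$,
$$\|D(X_s)\|_{4,2}\le\|D(x_s)\|_4+C\sqrt{\varepsilon_{\rm op}}\,\alpha(s)+C\sqrt\theta.\tag{20}$$

Write $\lceil f\rceil_\gamma=\sup_{s\le t}e^{-\gamma(t-s)}f(s)$. Let $\gamma$ be half the smallest decay rate $c$ used so far. Convolution with $e^{-cs}$ is then bounded for both $\lceil\cdot\rceil_\gamma$ and $\lceil\cdot\rceil_{\gamma/2}$, uniformly in $t$. Combining (16), (18) and (20) gives
$$\lceil\alpha\rceil_{\gamma/2}\le C\big(\sqrt\theta+\lceil\|D(x)\|_4\rceil_{\gamma/2}+\sqrt{\varepsilon_{\rm op}}\,\lceil\alpha\rceil_{\gamma/2}\big).$$
All terms are finite, so the last one can be absorbed when $\varepsilon_*$ is small. Moreover,
$$\|D(x)\|_4^2\le\|D(x)\|_\infty\|D(x)\|_2\le C\|D(x)\|_2.$$
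With $\mathcal R=\lceil\|D(x)\|_2\rceil_\gamma$, we obtain $\lceil\alpha^2\rceil_\gamma\le C(\theta+\mathcal R)$.

Now apply (19) with $\|\psi\|_2\le1$. By Hölder's inequality, its first term is at most $\alpha\|BY^\sigma\|_{4,2}\le C\alpha(\alpha+\sqrt\theta)$. Its second term is at most $C\alpha\sqrt\theta$. Thus
$$\|\mathbb E[Y\,K^NY]\|_2\le C(\alpha^2+\theta).$$
Since $x+m\in\mathcal P$, we also have $\|(x+m)D(x)\|_2\le\|D(x)\|_2$. By (8), $U$ decays exponentially in $L_2$. Equation (17) therefore gives
$$\lceil\|m\|_2\rceil_\gamma\le C\big(\theta+\mathcal R+\varepsilon_{\rm op}\lceil\|m\|_2\rceil_\gamma\big).$$
Decreasing $\varepsilon_*$ and absorbing the last term completes the proof. ∎

### 6.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Each particle carries a constant mark $f_k\in\{0,1\}$ and a flag, initially $0$. The flag becomes $1$ at rate $(G^Nf)_k$ and never returns. At time $1$ it is still $0$ with probability $e^{-(G^Nf)_k}$, while the graphon equation predicts $e^{-(Gf)_u}$. The error is thus at least $e^{-\Gamma}\|(G^N-G)f\|_p$.

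Now let $|g|\le1$, and let $\bar g$ be its cell average. Then $G^Ng=G^N\bar g$. Also $\|G(g-\bar g)\|_\infty\le C_G/N$, because the rows of $G$ have uniformly bounded variation. Finally, $\bar g$ is a convex combination of differences of two mark vectors. Hence
$$\|G^N-G\|_{\infty\to p}\le2\max_f\|(G^N-G)f\|_p+C_G/N.\qquad∎$$

*Proof of Proposition 2.* Fix $x\in\mathcal P$ and $t>0$. Let $R_{s,u}$ be bounded rate matrices, piecewise constant in $s\in[0,t]$. Let $x^\epsilon$ solve $\dot z=F(z)+\epsilon zR_s$ from $x$.

As the finite system, take the cell averages of $(Q+\epsilon R_s,K)$, which converge in $L_2$ as $N\to\infty$. Choose configurations $X^N_0$ converging weakly to $x$. These exist, as one sees by sampling the states independently from the cell averages of $x$.

On each interval where $R$ is constant, apply (16) in regime (R1) to the perturbed graphon model. With the Markov property and Lemma 2, this shows that $\rho(X^N_t,x^\epsilon_t)\to0$ in probability. Also $\Phi_tX^N_0\to\Phi_tx$ weakly. The hypothesis and weak lower semicontinuity of the norm give
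$$\|x^\epsilon_t-\Phi_tx\|_1\le C\epsilon\sup_s\|R_s\|_1.$$
Dividing by $\epsilon$ and letting $\epsilon\to0$, we get
$$\Big\|\int_0^tU^x(t,s)\big((\Phi_sx)R_s\big)\,ds\Big\|_1\le C\sup_s\|R_s\|_1.$$

Let $f_s\in L^0_1$ be bounded and piecewise constant in time. Let $R^\pm_{s,u}$ describe jumps from every other state to $b$ at rate $(f^b_{s,u})^\pm$. Then $|R^\pm|\le|f|$, and $zR^+-zR^-=f$ for every $z\in\mathcal P$. Therefore
$$\Big\|\int_0^tU^x(t,s)f_s\,ds\Big\|_1\le2C\sup_s\|f_s\|_1.$$
By approximation, this holds for every continuous path in $L^0_1$.

We finish with the classical argument of Perron (1930). For $y\in L_1^0$ with $\|y\|_1=1$, put $g(s)=\|U^x(s,0)y\|_1>0$ and $\Theta(t)=\int_0^tds/g(s)$. The choice $f_s=U^x(s,0)y/g(s)$ gives $g\Theta\le2C$, that is, $\Theta\le2C\Theta'$. Since $\Theta(1)\ge e^{-3\Lambda}$, we get
$$g(t)\le2Ce^{3\Lambda}e^{-(t-1)/(2C)}\qquad(t\ge1).$$
This proves (4), so the model is stable. ∎

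### 6.5 Proofs of the Corollaries

*Proof of Corollary 1.* For each $X_0$, (12) gives $x_t\to x^*$ uniformly in $u$. Consequently $U(t,t-s)\to e^{s\mathcal L(x^*)}$ for each $s$, and $y_t\to y^*$ by dominated convergence. Moreover,
$$\|D(x_s)\|_2\le\|D(x^*)\|_2+C\varepsilon_{\rm op}e^{-cs}.\tag{21}$$
Average the three theorems over $X_0\sim\pi$, and let $t\to\infty$. ∎

*Proof of Corollary 2.* The absolute row and column integrals of $\mathbb EG^N-G$ are $O(1/N)$. Lemmas 1 and 6 therefore give $\mathbb E\bar\varepsilon^{\,2}\le C/d$. For $d=N$, they give $\bar\varepsilon\le C/\sqrt N$ with probability at least $1-2e^{-N}$. The first statement follows from Theorem 1.

For fixed $X_0$, the function $y_t$ is affine in $G^N$. By (3) and (7), the coefficient of each $G^N_{kl}$ has $L_1$ norm at most $C/N^2$, and $\|\mathbb Ey_t\|_1\le C/N$. The edges are independent and $\operatorname{Var}G^N_{kl}\le N/d$, so
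$$\mathbb E\langle\phi,y_t\rangle^2\le\frac{C\|\phi\|_\infty^2}{Nd}\le\frac{C\|\phi\|_\infty^2}{d^2}.$$
Theorem 2 gives the second statement. In steady state, use Corollary 1 and the same computation for $y^*$. ∎

*Proof of Corollary 3.* In (R2), $x^*$ is constant in $u$ because constant profiles remain constant. In both regimes, regularity of the graph then gives $D(x^*)=0$. We have $\theta\le C/d$ and $\varepsilon_{\rm op}\le C\lambda$, and we may take $\Gamma=2\Lambda$. Apply Theorem 3 with (21), and Corollary 1. ∎

## 7 Conclusion

For Lipschitz data and bounded normalized degrees, the worst-case bias of the graphon approximation is governed by $\|G^N-G\|_{\infty\to p}$, up to $O(1/N)$. The upper bound needs no condition on the graph. Stability of the graphon equation alone extends it to all times, and the two finer bounds give steady-state errors of order $1/d$ on random graphs and expanders.

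Some questions remain. The long-time constants come from a compactness argument and are not explicit in general. Necessity of stability is proved only when time-dependent perturbations are allowed. The best threshold $\lambda_0$ in Corollary 3 is not determined.

## Appendix A Lemmas

### A.1 Comparison of Distances (Lemma 1)

*Proof.* Let $r$ be a scalar entry of the pair rates, and let $r^N$ be its sampled step function. Abel summation gives
$$r^N_{uv}=r^N_{u,1}-\sum_{j=1}^{N-1}\big(r^N_{u,(j+1)/N}-r^N_{u,j/N}\big)1_{v\le j/N}.$$
Uniformly in $u$, the increments are $O(1/N)$, except for a bounded number that are $O(1)$. Multiplying a kernel by $1_{v\le j/N}$ does not increase its $\infty\to p$ norm. Hence the pointwise product satisfies $\|Br^N\|_{\infty\to p}\le C\|B\|_{\infty\to p}$ for every kernel $B$.

The corresponding entry of $\Delta$ is $(G^N-G)r^N+G(r^N-r)$, and we have just bounded the first summand. If the cell of $u$ has no breakpoint in its interior, then $\int|r^N_{uv}-r_{uv}|\,dv$ and $|Q^N_u-Q_u|$ are $O(1/N)$. On the other cells they are $O(1)$. Those cells have total length $O(1/N)$, and there are none when the breakpoints lie on the grid.

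Exchanging $u$ and $v$ proves the transposed statement. ∎

### A.2 Norm of a Sampled Graph (Lemma 6)

The usefulness of the $\infty\to2$ norm for sparse random graphs is known from Le et al. (2017). We prove the version needed here.

**Lemma 6.** *For the graph of Section 3.2, $\mathbb E\|G^N-\mathbb EG^N\|_{\infty\to2}^2\le C/d$. If $d=N$, the norm is at most $C/\sqrt N$ with probability at least $1-2e^{-N}$.*

*Proof.* It suffices to treat the upper and lower triangular parts of $\mathsf A$ separately. Let $\mathsf B$ be one of them; its entries are independent. The squared norm of $(N/d)(\mathsf B-\mathbb E\mathsf B)$ is $\mathsf M/(Nd^2)$, where
$$\mathsf M=\max_{f\in\{\pm1\}^N}\sum_k\Big(\sum_l(\mathsf B_{kl}-\mathbb E\mathsf B_{kl})f_l\Big)^2.$$
By symmetrization, $\mathbb E\mathsf M\le4\,\mathbb E\max_f\sum_kT_k^2$. Here $T_k=\sum_l\xi_{kl}\mathsf B_{kl}f_l$, with independent uniform signs $\xi_{kl}$.

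Let $d_k=\sum_l\mathsf B_{kl}$, whose mean and variance are at most $d$. If $d_k>2d$, then $T_k^2\le d_k^2\le4(d_k-\mathbb Ed_k)^2$. These rows contribute at most $4Nd$ in expectation.

Given $\mathsf B$, the remaining $T_k$ are independent and sub-Gaussian with variance proxy $2d$. Thus $\mathbb E[e^{T_k^2/(8d)}\mid\mathsf B]\le\sqrt2$. Summing over $f$ gives
$$\mathbb E\exp\Big(\frac1{8d}\max_f\sum_{k:\,d_k\le2d}T_k^2\Big)\le2^{3N/2}.$$
By Jensen's inequality, these rows contribute at most $9Nd$. Hence $\mathbb E\mathsf M\le CNd$.

If $d=N$, the centered row sums are themselves independent and sub-Gaussian with variance proxy at most $2N$. The same computation gives $\mathbb Ee^{\mathsf M/(8N)}\le2^{3N/2}$, and so $\mathbb P(\mathsf M>24N^2)\le e^{-N}$. ∎
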